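# Free Recall by Cues in Hopfield-Fenchel-Young Networks: Sharp Exponents for Exact One-Step Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hopfield-Fenchel-Young networks return a well-separated pattern exactly when they are cued near it. Free recall asks for all $N$ patterns when no such cues are supplied. The procedures proposed for this task alter the network, adding one variable per pattern. We determine what free recall costs when the network can only be cued. In our model a cue is a vector of any norm, and it reveals a pattern when one update retrieves that pattern exactly.

Fix bounds $M_0\le\|x_i\|\le M$ on the norms and a lower bound $\Delta\in(0,M^2)$ on the separation. In dimension at least $\log^4N+2$, the worst-case number of cues needed by a randomized adaptive strategy is $N^\kappa$ up to polylogarithmic factors, where

$$\kappa=\min\Big\{\frac{M^2}{\Delta},\;1+\frac{M^2-M_0^2}{\Delta}\Big\}.$$

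The lower bound hides one weak pattern among strong ones, and it extends to structured $k$-subsets networks. The upper bound, which counts cues and not computation, uses a comparison inequality for the Wills functional. Under the same assumptions we also find the exact exponent for cues fixed in advance, which is always larger.

## 1 Introduction

A Hopfield network recovers a stored pattern from a similar query (Hopfield, 1982). Modern versions store exponentially many patterns, and their update is an attention layer (Ramsauer et al., 2021). Santos et al. (2025) place these models, including the sparse one of Hu et al. (2023), in the family of Hopfield-Fenchel-Young (HFY) networks. They prove that when the underlying loss has a margin, a sufficiently separated pattern is retrieved exactly from every nearby query.

The same authors study **free recall**, in which the whole memory must be listed. They observe that the plain update keeps no record of what it has returned. They therefore suppress recalled patterns inside the update, with a probability budget or a score penalty for each one, and evaluate these algorithms empirically. This requires $N$ new variables, and $N$ may be exponential in the dimension.

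It is natural to ask whether the modification can be avoided. An outside controller could keep the record itself and choose cues that steer the unmodified network toward new patterns. Every pattern has a ball of cues that retrieves it, so the only difficulty is to find these balls.

**Main contributions.** We determine how far such a controller can go. It may use cues of any norm, and unless stated otherwise it observes only exact one-step retrievals. The parameters $\Delta,M_0,M$ are fixed as $N$ grows.

- We prove that $N^\kappa/\mathrm{polylog}\,N$ cues are **necessary** in the worst case, in dimension at least $\log^4N+2$ (§4). For every $\epsilon>0$, $N^{\kappa-\epsilon}$ cues are already necessary in dimension $O_\epsilon(\log N)$, the regime of exponential capacity.
- We prove that $N^\kappa\,\mathrm{polylog}\,N$ cues are **sufficient** in every dimension, if computation is not counted (§5).
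- We find the exact exponent for **non-adaptive** cues, again in dimension at least $\log^4N+2$ (§6).

Thus the separation that guarantees exact retrieval does not make free recall cheap. The exponent can be arbitrarily large, and it is set by the spread of the squared norms in units of the separation. The best previous bound we know under these hypotheses has an exponent of order $M^4/\Delta^2$ (§7).

**Notation.** For a finite set $K$ of vectors, $h_K(q)=\max_{z\in K}q^\top z$. We write $g$ for a standard Gaussian vector, $\varphi$ for its density, and $\bar\Phi$ for the upper tail of a standard normal variable. Logarithms are natural. Unless stated otherwise, constants depend only on $\Delta,M_0,M$, and $N$ is sufficiently large in terms of them.

**Table of contents.** §2 Background; §3 Free Recall by Cues; §4 Hiding a Pattern; §5 Finding Every Pattern; §6 Cues Fixed in Advance; §7 Related Work; §8 Conclusions. Proofs are in the appendices.

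## 2 Background

### 2.1 Sparse Hopfield Networks and Margins

Let the rows of $X\in\mathbb R^{N\times D}$ be patterns $x_1,\dots,x_N$. A sparse HFY network with inverse temperature $\beta>0$ performs the update

$$q\mapsto X^\top\hat y_\Omega(\beta Xq),\qquad \hat y_\Omega(\theta)=\arg\max_{y}\ \big[\theta^\top y-\Omega(y)\big],\tag{1}$$

where $y$ ranges over probability vectors. We assume that the loss induced by $\Omega$ has a **margin** $m\in(0,\infty)$, meaning that

$$\hat y_\Omega(\theta)=e_i\iff\theta_i-\max_{j\ne i}\theta_j\ge m.\tag{2}$$

Here $e_i$ is the $i$th basis vector. Examples are $\alpha$-entmax with $\alpha>1$, for which $m=1/(\alpha-1)$, and normmax, for which $m=1$ (Blondel et al., 2020).

The **separation** of $x_i$ is $\Delta_i=\min_{j\ne i}x_i^\top(x_i-x_j)$. Suppose that all norms are at most $M$ and that $\Delta_i\ge m/\beta+2M\epsilon$. Then one update sends every query within distance $\epsilon$ of $x_i$ to $x_i$ (Santos et al., 2025, §4.5 and its proofs).

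### 2.2 The Wills Functional

For a finite set $F$ in a Euclidean space, let

$$\mathcal W(F)=\int\max_{y\in F}\varphi(q-y)\,dq=\mathbb E\exp\max_{y\in F}\Big(g^\top y-\tfrac12\|y\|^2\Big).\tag{3}$$

Up to scaling this is the Wills functional (see Vitale, 1996). It is also the integral of Shtarkov (1987) for a Gaussian model. The second expression shows that it does not depend on the ambient dimension. We use the following known result.

**Proposition 1 (Mourtada, 2023, Theorem 4.1).** *If a map $\psi:F\to F'$ satisfies $\|\psi(y)-\psi(y')\|\ge\|y-y'\|$ for all $y,y'\in F$, then $\mathcal W(F)\le\mathcal W(F')$.*

## 3 Free Recall by Cues

### 3.1 Definition

Fix $0\le M_0\le M$ and $0<\Delta<M^2$. A memory $X$ is **admissible** if $M_0\le\|x_i\|\le M$ and $\Delta_i\ge\Delta$ for all $i$.

**Definition 2 (Cue complexity).** *The response to a cue $q\in\mathbb R^D$ is $x_i$ if $\hat y_\Omega(\beta Xq)=e_i$, and is a failure symbol if there is no such $i$. A strategy knows $N,D,\Delta,M_0,M,m,\beta$, but not $X$. It chooses each cue using earlier responses and its own randomness. It succeeds if every pattern occurs as a response.*

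*We denote by $Q(N,D)$ the least $T$ such that some strategy with at most $T$ cues succeeds with probability at least $1/2$ on every admissible memory. We define $Q_{\rm na}(N,D)$ in the same way for strategies that choose all cues before seeing any response.*

Allowing any norm amounts to letting the strategy choose the temperature. This strengthens the lower bounds, and the upper bounds make use of it.

### 3.2 Main Result

Write the exponent from the abstract as

$$\kappa=1+\frac{M^2-\max\{M_0^2,\Delta\}}{\Delta}.\tag{4}$$

**Proposition 3 (Cue complexity of free recall).** *There is a constant $C$ such that, for every $\Omega$ with a margin, every $\beta>0$ and all large $N$,*

$$N^\kappa\log^{-C}N\;\le\;Q(N,D)\;\le\;N^\kappa\log^CN .$$

*The lower bound holds for $D\ge\log^4N+2$, and the upper bound holds for every $D$.*

The two bounds are established in §4 and §5.

### 3.3 Particular Cases

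Table 1 gives the exponents in the two extreme cases.

| Assumption on norms | Adaptive cues | Cues fixed in advance (§6) |
|---|---|---|
| All equal to $M$ | $1$ | $2\Gamma-1$ |
| All at most $M$ | $\Gamma$ | $\Gamma+\Gamma^2/4$ |

*Table 1: Exponent of $N$, for $\Gamma=M^2/\Delta\ge2$ and $D\ge\log^4N+2$.*

A modest variation in the norms is already costly. With $\Delta=M^2/10$, allowing norms between $0.9M$ and $M$ raises the adaptive exponent from $1$ to $2.9$.

The first row applies to patterns that have been $\ell_2$-normalized, or layer-normalized with zero bias, as in Santos et al. (2025, §4.6). It is the patterns that must be normalized. A post-transformation of the output is a known function of the response, so it does not affect the lower bounds.

## 4 Hiding a Pattern

### 4.1 Construction and Lower Bound

Apart from one common coordinate, our memory consists of $N-1$ strong patterns of squared length $\kappa\Delta$ and one weak pattern of squared length just above $\Delta$. Their directions in $\mathbb R^d$ are random.

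Every cue has cosine at least about $\sqrt{2\log N/d}$ with some strong pattern. To compete, the weak pattern needs a cosine $\sqrt\kappa$ times as large, which has probability about $N^{-\kappa}$. Knowing all the strong patterns does not change this.

The next result, proved in Appendix B.1, makes the argument precise and allows more informative responses.

**Proposition 4 (Lower bound with top-$k$ responses).** *Assume $\kappa>1$. There is a constant $C$ such that the following holds for large $N$ and all integers $k,d,D$ with $1\le k\le\sqrt N$, $C\log N\le d\le\lceil\log^4N\rceil$ and $D\ge d+1$.*

*Suppose each cue is answered with its $k$ highest-scoring patterns, with ties resolved in favor of lower indices. A strategy that sees all patterns with probability at least $1/2$ on every admissible memory needs at least*

$$\frac14\left(\frac{N}{k\log^{10}N}\right)^{\kappa-C\sqrt{(\log N)/d}}$$

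*cues.*

By (2), the response in Definition 2 is determined by the cue and its two highest-scoring patterns. Taking $k=2$ and $d=\lceil\log^4N\rceil$ gives the lower bound of Proposition 3 for $\kappa>1$. Taking $d$ to be a large multiple of $\log N$ gives $N^{\kappa-\epsilon}$.

If $\kappa=1$, then $Q\ge N$ because a cue reveals at most one pattern. Admissible memories exist in these dimensions by Lemma 9(a) below, applied with $N+1$ in place of $N$.

### 4.2 Extensions

**Structured networks.** SparseMAP over $k$-subsets returns a vertex exactly when the $k$th and $(k+1)$th largest entries of $\beta Xq$ differ by at least $1$. Exact retrieval of an association is therefore determined by the top $k+1$ patterns. Suppose $\kappa>1$, $k+1\le\sqrt N$ and $D\ge\log^4N+2$. By Proposition 4, $(N/k)^\kappa/\mathrm{polylog}\,N$ cues are needed in the worst case before every pattern has occurred in an exactly retrieved association.

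**Mixtures and repeated updates.** At low temperature, observing mixtures of patterns does not help either. The following is proved in Appendix B.2.

**Proposition 5 (Lower bound with full outputs).** *Let $M_0=0$ and $D=\lceil\log^4N\rceil$, and let $\hat y_\Omega$ be normmax or $\alpha$-entmax with $\alpha>1$. Suppose the strategy sees the whole output of (1), but may only use cues with $\beta M\|q\|\ge m\log^3N$. Then, for a constant $C$ and large $N$, it needs $N^{M^2/\Delta}\log^{-C}N$ cues in the worst case before, with probability at least $1/2$, every pattern has received a nonzero weight.*

If states are $\ell_2$-normalized to length $M$ and $\beta M^2\ge m\log^3N$, every iterate is an allowed cue. The bound then applies to the total number of updates over all trajectories. Some restriction on the cues is necessary here, since $q=0$ returns the mean of all patterns.

## 5 Finding Every Pattern

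### 5.1 Testing Many Candidates with One Cue

Suppose that the patterns in a set $K$ have been recalled. Any remaining pattern $y$ satisfies $h_K(y)\le\|y\|^2-\Delta$. A cue $q$ **tests** a candidate $y$ if $q^\top y>h_K(q)$. If that cue returns a pattern of $K$, then none of the tested candidates is stored.

Our main technical result says that some cue tests about an $N^{-\kappa}$ fraction of the candidates, however they are distributed.

**Proposition 6 (A cue that tests many candidates).** *For every $B\ge1$ there is a constant $C$, depending only on $B$, with the following property. Let $1\le M^2/\Delta\le B$, $0\le M_0\le M$ and $N\ge C$. Let $K$ be a nonempty set of at most $N$ vectors of norm at most $M$, in any dimension. Let $\mu$ be a finitely supported probability measure on*

$$\{y:\ M_0\le\|y\|\le M,\ \ h_K(y)\le\|y\|^2-\Delta\}.$$

*Then some $q$ satisfies $\mu\{y:q^\top y>h_K(q)\}\ge N^{-\kappa}\log^{-C}N$.*

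The proof, in Appendix B.3, supposes that there is no such cue and samples slightly more than $N^\kappa$ candidates. Few of them are close together, because the shorter member of a close pair tests the other. Proposition 1 then shows that the upper envelope of Gaussians centered at the rescaled sample has a large integral.

On the other hand, a cue rarely tests two sampled candidates at once, so the *second* envelope is controlled by $K$. Finally, as the scale increases, the first envelope grows only at a rate set by the second. These three facts are incompatible.

### 5.2 The Strategy

We combine Proposition 6 with a random projection and with candidate elimination, in the style of the halving algorithm (Littlestone, 1988).

Rescale so that $M=1$, and set $\eta=1/\log N$ and $d=\lceil\log^4N\rceil$. Let $P\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries. The initial candidates are

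$$G=\{y\in(\eta/d)\mathbb Z^d:\ M_0^2-4\eta\le\|y\|^2\le1+4\eta\}.$$

For a set $R$ of recalled patterns, let $K(R)=\{Px\pm\eta e_l:\ x\in R,\ l\le d\}$.

To **probe** a vector $v$ means to submit a slightly perturbed and greatly amplified copy of it. By the margin property, this returns with high probability a pattern whose score against $v$ is within $\eta/2$ of the best (Lemma 11).

> **Algorithm 1: Free recall by elimination.**
>
> Probe the zero vector, let $R$ consist of the response, and set $H\leftarrow G$. While $|R|<N$, do the following with $K=K(R)$.
>
> 1. Remove from $H$ every $y$ with $h_K(y)>\|y\|^2-(\Delta-8\eta)$.
> 2. Choose $q$ with $\|q\|_\infty=1$ that maximizes the size of $H_q=\{y\in H:q^\top y>h_K(q)\}$.
> 3. Probe $P^\top q$. If the response is a new pattern, add it to $R$. Otherwise remove $H_q$ from $H$.

**Proposition 7 (Upper bound).** *There is a constant $C$ such that, for large $N$ and every admissible memory, Algorithm 1 recalls all patterns within $N^\kappa\log^CN$ cues with probability at least $1-2/N$.*

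The proof is in Appendix B.4. The set $G$ has quasi-polynomial size, and we make no claim of computational efficiency.

## 6 Cues Fixed in Advance

The simplest approach to free recall is to restart the network from random cues. The next result, proved in Appendix B.5, gives its cost and shows that no other non-adaptive choice has a smaller exponent.

**Proposition 8 (Non-adaptive cue complexity).** *Let*

$$\kappa_{\rm na}=\max_{M_0^2\le t\le M^2}\frac{M^2t-(t-\Delta)^2}{\Delta^2}.\tag{5}$$

*For every $D$, suitably scaled independent Gaussian cues give $Q_{\rm na}(N,D)=O(N^{\kappa_{\rm na}}\log^{3/2}N)$. For $D\ge\log^4N+2$ and large $N$, we have $Q_{\rm na}(N,D)\ge N^{\kappa_{\rm na}}\log^{-C}N$ for a constant $C$.*

Adaptivity always lowers the exponent. At $t=\max\{M_0^2,\Delta\}$, the fraction in (5) equals

$$\kappa+\frac{(t-\Delta)(M^2-t+2\Delta)}{\Delta^2}.$$

This exceeds $\kappa$ when $t>\Delta$. When $t=\Delta<M^2$, the fraction has positive derivative in $t$, so again $\kappa_{\rm na}>\kappa$.

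## 7 Related Work

The relation between margins and exact retrieval, the structured networks, and the constrained and penalized recall procedures are due to Santos et al. (2025), building on Blondel et al. (2020). Recanatesi et al. (2015) and Naim et al. (2020) model human free recall by particular dynamics on random memories. We instead optimize over all cueing strategies and consider the worst admissible memory.

Geometrically, our problem is to find the vertices of a polytope through a linear optimization oracle. Probing problems of this kind go back at least to Dobkin et al. (1986).

The closest result we know is that of Bhattacharyya et al. (2023). They assume that each vertex is at distance at least $\delta$ times the diameter from the hull of the others, and they locate the vertices with $\mathrm{poly}(D)N^{O(1/\delta^2)}$ random queries. Admissible memories have $\delta\ge\Delta/(2M^2)$, so this gives an exponent $O(M^4/\Delta^2)$. Their setting is more general and allows noisy answers, and their oracle lower bound relies on that noise. Our lower bounds hold with exact answers. The upper bound in Proposition 8 is a sharp version, for admissible memories, of their random separating hyperplane theorem. Proposition 3 shows that adaptivity reduces the exponent to at most $M^2/\Delta$.

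For points on a sphere with no separation assumption, Prabhu and Woodruff (2024) give a deterministic algorithm with $N^{O(D)}$ queries.

Our lower bound uses the classical fact that the hull of $N$ random unit vectors contains a ball of radius of order $\sqrt{\log(N/d)/d}$, a phenomenon going back to Gluskin (1989). Our use of Proposition 1 follows the pattern of Sudakov's minoration, which compares a separated set with a simplex. The passage through the second envelope is, as far as we know, new.

## 8 Conclusions

For fixed bounds on the norms and the separation, and in at least polylogarithmic dimension, we found the exponent of the worst-case number of cues needed to list a sparse HFY memory by exact one-step retrievals. A controller that can mask recalled patterns needs only $N$ probes. Access to the individual patterns is therefore worth a factor $N^{\kappa-1}$, up to logarithms.

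Three questions remain open here. Can the exponent $\kappa$ be attained for all parameters with polynomial computation? What is the exponent when $D$ is a fixed multiple of $\log N$? What changes when both $\beta$ and the cue norm are bounded by constants?

## Appendix A. Standard Tools

**(T1) Caps.** If $w$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $v$ is a unit vector, then for $0\le t\le1$,

$$\frac{(1-t^2)^{d/2}}{\sqrt{2\pi d}}\le\Pr(v^\top w\ge t)\le e^{-dt^2/2}.$$

The upper bound is Lemma 2.2 of Ball (1997), and it is trivial for $t>1$. The lower bound follows by comparing the area of a cap with that of its flat base.

**(T2) Nets** (Haussler and Welzl, 1987; Blumer et al., 1989). There is an absolute constant $C_0$ with the following property. Let $0<p,\delta\le1/2$, and draw at least $C_0p^{-1}(d\log(1/p)+\log(1/\delta))$ independent points from a distribution on $\mathbb R^d$. With probability at least $1-\delta$, they meet every halfspace of measure at least $p$.

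**(T3) Projections** (Johnson and Lindenstrauss, 1984, in Gaussian form). Let $\|x_i\|\le1$ for $i\le N$, let $0<\eta<1$, and let $P$ have $d$ rows with independent $\mathcal N(0,1/d)$ entries. Then $|(Px_i)^\top Px_j-x_i^\top x_j|\le\eta$ for all $i,j$, except with probability at most $4N^2e^{-c_0d\eta^2}$. Here $c_0>0$ is absolute.

## Appendix B. Proofs

Throughout, $L=\log N$.

### B.1 Proof of Proposition 4

**Lemma 9.** *Let $N$ be large, $1\le k\le\sqrt N$ and $12L\le d\le\lceil L^4\rceil$, and put $\zeta=\sqrt{6L/d}$. There are unit vectors $z_1,\dots,z_{N-1}\in\mathbb R^d$ and a number $s\in(0,\zeta]$ such that:*

*(a) $z_i^\top z_j\le\zeta$ for all $i\ne j$;*

*(b) for every unit vector $v$, at least $k$ indices $j$ satisfy $v^\top z_j\ge s$;*

*(c) $ds^2/2\ge(1-\zeta^2)\log\big(N/(kL^{10})\big)$.*

*Proof.* Define $s>0$ by $(1-s^2)^{d/2}=kL^{10}/N$. The inequalities

$$s^2\le-\log(1-s^2)\le\frac{s^2}{1-s^2}$$

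give first $s^2\le2L/d\le\zeta^2$, and then (c).

Choose the $z_j$ independently and uniformly. By (T1), (a) fails with probability at most $N^2e^{-3L}=1/N$. Also by (T1), every cap $\{z:v^\top z\ge s\}$ has measure at least $p=kL^7/N$.

Split the vectors into $k$ groups, each of size at least $N/(2k)=L^7/(2p)$. With $\delta=1/N$, (T2) requires only $O(L^5/p)$ points. Hence every group meets every such cap, except with probability at most $k/N$. So (a) and (b) hold together with positive probability. ∎

**The memory.** Put $c^2=\max\{M_0^2,\Delta\}-\Delta$ and $\omega=1+\sqrt\kappa\,\zeta$. Since $\kappa>1$, taking $C$ large ensures that $\omega^2\le\kappa$ and $\kappa(1-\zeta)\ge1$.

Let $w$ be a uniform unit vector in $\mathbb R^d$, conditioned on $w^\top z_j\le\zeta$ for all $j$. By (T1), this event has probability at least $1/2$. Padding with zeros if $D>d+1$, define

$$x_j=\big(c,\sqrt{\kappa\Delta}\,z_j\big)\quad(j<N),\qquad x_N=\big(c,\omega\sqrt\Delta\,w\big).$$

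By (4), $\|x_j\|=M$ for $j<N$. Since $1\le\omega^2\le\kappa$, we also have $M_0\le\|x_N\|\le M$. The common coordinate cancels in the separations, so

$$\Delta_N\ge\Delta(\omega^2-\omega\sqrt\kappa\,\zeta)=\omega\Delta\ge\Delta,\qquad \Delta_j\ge\kappa\Delta(1-\zeta)\ge\Delta\quad(j<N).$$

The memory is therefore admissible.

**One cue.** Fix a cue, and let $q'$ be its component in $\mathbb R^d$. If $q'=0$, all scores are tied and $x_N$ is not returned. Otherwise put $v=q'/\|q'\|$. By (b), $x_N$ can be returned only if

$$\omega\,v^\top w>\sqrt\kappa\,s.\tag{6}$$

By (T1) and (c), this has probability at most

$$2\exp\Big(-\frac{\kappa ds^2}{2\omega^2}\Big)\le2\Big(\frac{kL^{10}}N\Big)^{\kappa(1-\zeta^2)/\omega^2}=:p_1 .$$

**Adaptive cues.** Fix the randomness of a strategy that uses at most $T$ cues. Run it with responses computed from $x_1,\dots,x_{N-1}$ alone. The resulting cues do not depend on $w$.

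If none of them would return $x_N$, then by induction the run on the full memory is identical, and $x_N$ is never seen. The success probability is thus at most $Tp_1$, on average over $w$ and the strategy's randomness. It follows that $T\ge1/(2p_1)$. Since $\kappa(1-\zeta^2)/\omega^2\ge\kappa-O(\zeta)$, the proof is complete. ∎

### B.2 Proof of Proposition 5

Both transformations give positive weight only to scores above a threshold that is at least $\max_i\theta_i-m$. For entmax this follows from the formula $y_i=[(\alpha-1)(\theta_i-\tau)]_+^{1/(\alpha-1)}$ (Peters et al., 2019) and from $y_i\le1$. For normmax it is shown by Santos et al. (2025, Appendix A).

Deleting a pattern of zero weight does not change the output. Indeed, the restriction of either regularizer to a face of the simplex is the same regularizer in fewer variables.

Use the memory of B.1 with $k=1$ and $d=D$. Here $c=0$, so we drop the first coordinate, and $\kappa\Delta=M^2$. An allowed cue gives weight to $x_N$ only if

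$$q^\top x_N>Ms\|q\|-m/\beta\ge M\|q\|(s-L^{-3}).$$

This is (6) with $s-L^{-3}$ in place of $s$. By Lemma 9, $s=\Theta(L^{-3/2})$, so the replacement changes $ds^2$ by $o(1)$. The probability for one cue is therefore still at most $N^{-\kappa}L^{O(1)}$. The last step of B.1 applies unchanged. ∎

### B.3 Proof of Proposition 6

For points $y_1,\dots,y_n$ and $u>0$, consider the $n$ numbers $\varphi(q-uy_i)$. Let $A_1(u)$ be the integral over $q$ of the largest of them. Let $A_2(u)$ be the integral of the second largest, counted with multiplicity. Thus $A_1(u)=\mathcal W(\{uy_1,\dots,uy_n\})$.

**Lemma 10 (Growth of the upper envelope).** *Let $n\ge3$ and $\|y_i\|\le M$ for all $i$. Then:*

*(a) $A_1$ is nondecreasing, and $A_1(u_0)\le5$ for $u_0=1/(M\sqrt{\log n})$;*

*(b) if $u\le u'\le u\big(1+\frac1{16\log n}\big)$, then $A_1(u')\le A_1(u)+1+eA_2(u')$.*

*Proof.* Removing repeated points preserves $A_1$ and does not increase $A_2$. So we may assume that there are at most $n$ points, all distinct. The case of a single point is trivial.

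Put $w_{ij}=y_j-y_i$ and

$$\mathcal C_i(u)=\{g:\ g^\top w_{ij}<u\|w_{ij}\|^2/2\ \text{ for all }j\ne i\}.$$

The $i$th density is the unique largest one at $q=uy_i+g$ exactly when $g\in\mathcal C_i(u)$. Ties have measure zero, so

$$A_1(u)=\sum_i\Pr\big(g\in\mathcal C_i(u)\big),\qquad A_2(u)=\sum_i\mathbb E\Big[\mathbf 1_{\mathcal C_i(u)}(g)\max_{j\ne i}e^{u g^\top w_{ij}-u^2\|w_{ij}\|^2/2}\Big].\tag{7}$$

The sets $\mathcal C_i(u)$ increase with $u$, which gives monotonicity. For $p=\log n\ge1$, (3) and Jensen's inequality give

$$A_1(u_0)\le\Big(\sum_i\mathbb E\,e^{pu_0g^\top y_i}\Big)^{1/p}\le n^{1/p}e^{pu_0^2M^2/2}=e^{3/2}<5.$$

This proves (a).

For (b), put $b=2\sqrt{\log n}$. Call $g$ exceptional for $i$ if $g^\top w_{ij}>b\|w_{ij}\|$ for some $j$. This has probability at most $ne^{-b^2/2}=1/n$.

Suppose $g\in\mathcal C_i(u')\setminus\mathcal C_i(u)$ is not exceptional for $i$. Then some $w=w_{ij}$ with $j\ne i$ satisfies

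$$u\|w\|^2/2\le g^\top w\le b\|w\|,$$

and hence $u\|w\|\le2b$. Using $u'\le2u$ and $u'-u\le u/(4b^2)$, we obtain

$$u'g^\top w-\frac{u'^2\|w\|^2}2\ \ge\ -\frac{u'(u'-u)\|w\|^2}{2}\ \ge\ -\frac{u^2\|w\|^2}{4b^2}\ \ge\ -1.$$

At such a $g$, the $i$th integrand of $A_2(u')$ in (7) is at least $1/e$. Therefore $\Pr(g\in\mathcal C_i(u')\setminus\mathcal C_i(u))$ is at most $1/n$ plus $e$ times the $i$th term of $A_2(u')$. Summing over $i$ proves (b). ∎

We now prove the proposition. Rescale so that $\Delta=1$. In this proof, implied constants depend only on $B$. Let

$$\varepsilon=\max_q\mu\{y:q^\top y>h_K(q)\}.$$

**Step 1: short candidates.** Suppose that at least half of the mass lies on $\{\|y\|^2\le1-1/L\}$. Let $\mu'$ be the conditional measure on this set, and let $\bar y$ be its mean. Since $\mathbb E_{\mu'}[y^\top\bar y]=\|\bar y\|^2$, some $q$ in the support of $\mu'$ has $q^\top\bar y\ge0$.

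Put $p=\mu'\{y:q^\top y>-1/L\}$. Then

$$0\le q^\top\bar y\le p(1-1/L)-(1-p)/L=p-1/L.$$

Also $h_K(q)\le\|q\|^2-1\le-1/L$. Hence $\varepsilon\ge1/(2L)$, which suffices.

In the other case, condition $\mu$ on the complementary set and redefine $\varepsilon$ accordingly. This costs at most a factor $2$ in the conclusion. Put

$$\nu=1+M^2-\max\{M_0^2,\,1-1/L\}.$$

Then $1\le\nu\le\kappa+1/L$, and

$$\|z\|^2-\|y\|^2\le\nu-1\qquad\text{for all }z\in K,\ y\in\operatorname{supp}\mu.\tag{8}$$

Since $N^{1/L}=e$, it is enough to show that $\varepsilon\ge N^{-\nu}L^{-O(1)}$.

**Step 2: the sample.** Set

$$\tau=\sqrt{2\nu\log(NL^2)},\qquad u_*=\tau/\nu,\qquad n=2\lceil1/\bar\Phi(\tau)\rceil .$$

The usual Gaussian tail estimates give $n=\Theta(\tau e^{\tau^2/2})=N^\nu L^{O(1)}$, and so $\log n=\Theta(L)$. It suffices to derive a contradiction from

$$n\varepsilon\le L^{-2}.\tag{9}$$

Draw $y_1,\dots,y_n$ independently from $\mu$, and put $a=\mathbb EA_1(u_*)\le n$.

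**Step 3: the first envelope is large.** Call two sample points close if $\|y_i-y_j\|^2<2$. If they are close and $\|y_j\|\ge\|y_i\|$, then

$$y_i^\top y_j=\tfrac12\big(\|y_i\|^2+\|y_j\|^2-\|y_i-y_j\|^2\big)>\|y_i\|^2-1\ge h_K(y_i).$$

Conditionally on $y_i$, this has probability at most $\varepsilon$. A given pair is thus close with probability at most $2\varepsilon$.

By (9), the expected number of indices with a close partner is at most $2n^2\varepsilon\le n/4$. By Markov's inequality, with probability at least $1/2$ the sample contains $n/2$ points at mutual distances at least $\sqrt2$.

On that event, Proposition 1 and (3) give

$$A_1(u_*)\ge\mathcal W(\{u_*e_1,\dots,u_*e_{n/2}\})=\mathbb E\,e^{u_*\max_{i\le n/2}g_i-u_*^2/2}\ge\tfrac12e^{u_*\tau-u_*^2/2}.$$

The last inequality uses $\Pr(\max_{i\le n/2}g_i\ge\tau)\ge1-1/e$. Consequently,

$$a\,e^{-(\nu-1)u_*^2/2}\ \ge\ \tfrac14e^{u_*\tau-\nu u_*^2/2}=\tfrac14e^{\tau^2/(2\nu)}=\tfrac14NL^2.\tag{10}$$

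**Step 4: the second envelope is small.** Fix $u\le u_*$ and define

$$f(q)=e^{(\nu-1)u^2/2}\max_{z\in K}\varphi(q-uz).$$

Suppose $y\in\operatorname{supp}\mu$ satisfies $\varphi(q-uy)>f(q)$. Taking logarithms and using (8), we get for every $z\in K$

$$u\,q^\top(y-z)>\tfrac{u^2}2\big(\nu-1+\|y\|^2-\|z\|^2\big)\ge0.$$

For each fixed $q$, such points $y$ therefore have measure at most $\varepsilon$.

Let $Z_t$ count the indices $i$ with $\varphi(q-uy_i)>t$. For $t\ge f(q)$, conditioning on the first such index gives $\Pr(Z_t\ge2)\le n\varepsilon\Pr(Z_t\ge1)$. The expected second-largest value at $q$ is thus

$$\int_0^\infty\Pr(Z_t\ge2)\,dt\le f(q)+n\varepsilon\int_0^\infty\Pr(Z_t\ge1)\,dt.$$

The last integral is the expected largest value. Integrating over $q$, and using (9) and the monotonicity of $A_1$, gives

$$\mathbb EA_2(u)\le Ne^{(\nu-1)u_*^2/2}+a/L^2.\tag{11}$$

**Step 5: the contradiction.** For large $N$ we have $1\le u_*/u_0=O(L)$. We can therefore pass from $u_0$ to $u_*$ in $J=O(L\log L)$ deterministic steps of the size allowed by Lemma 10(b). Taking expectations and applying (11) yields

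$$a\le5+J\big(1+eNe^{(\nu-1)u_*^2/2}+ea/L^2\big).$$

Since $eJ/L^2\le1/2$ for large $N$, it follows that

$$a\,e^{-(\nu-1)u_*^2/2}=O(NL\log L).$$

This contradicts (10). ∎

### B.4 Proof of Proposition 7

**Lemma 11 (Probes).** *For any $\eta,\delta>0$ there are $\sigma,\lambda>0$, depending only on $\eta,\delta$ and the known parameters, with the following property. For every admissible memory and every $v\in\mathbb R^D$, with probability at least $1-\delta$ the cue $\lambda(v+\sigma g)$ returns a pattern $x_i$ with $v^\top x_i\ge\max_jv^\top x_j-\eta/2$.*

*Proof.* By Chebyshev's inequality, $|\sigma g^\top x_j|\le\eta/4$ for all $j$, except with probability at most $16N\sigma^2M^2/\eta^2$. Choose $\sigma$ to make this at most $\delta/2$.

For $i\ne j$ we have $\|x_i-x_j\|^2\ge\Delta_i+\Delta_j\ge2\Delta$. Hence $(v+\sigma g)^\top(x_i-x_j)$ is Gaussian with variance at least $2\Delta\sigma^2$. All these differences have absolute value at least $m/(\beta\lambda)$, except with probability at most $N^2m/(\beta\lambda\sigma\sqrt\Delta)$. Choose $\lambda$ to make this at most $\delta/2$.

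When both events hold, (2) shows that the response is the maximizer of $(v+\sigma g)^\top x_j$. Its score against $v$ is within $\eta/2$ of the best. ∎

Assume for now that the event in (T3) holds and that every probe succeeds. Let $\tilde x_i$ be a point of $(\eta/d)\mathbb Z^d$ nearest to $Px_i$. Then

$$\|\tilde x_i-Px_i\|\le\|\tilde x_i-Px_i\|_1\le\eta/2.$$

If $y$ and $z$ are within Euclidean distance $\eta$ of $Px_i$ and $Px_j$ respectively, then

$$|y^\top z-x_i^\top x_j|\le\eta+2\eta\sqrt{1+\eta}+\eta^2\le4\eta.\tag{12}$$

In particular $\tilde x_i\in G$, and the points of $K(R)$ have squared norm at most $1+4\eta$.

**An unrecalled pattern keeps its candidate.** Suppose $x_i\notin R$. By (12), $\|\tilde x_i\|^2-h_K(\tilde x_i)\ge\Delta-8\eta$. So line 1 does not remove $\tilde x_i$.

If the response in line 3 already belongs to $R$, then $q^\top Px_i\le\max_{x\in R}q^\top Px+\eta/2$. Since $\|q\|_\infty=1$, it follows that

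$$q^\top\tilde x_i\le\max_{x\in R}q^\top Px+\eta=h_K(q).$$

So line 3 does not remove $\tilde x_i$ either. Thus $H$ is nonempty as long as $|R|<N$.

**Counting cues.** After line 1, apply Proposition 6 to $K$ and the uniform measure on $H$, with $(N,\Delta,M_0^2,M^2)$ replaced by

$$\big(2dN,\ \ \Delta-8\eta,\ \ \max\{M_0^2-4\eta,0\},\ \ 1+4\eta\big).$$

For large $N$ we may take $B=4/\Delta$, and the exponent (4) becomes $\kappa+O(1/L)$. The resulting cue is nonzero, because the zero cue tests nothing, so it can be rescaled to have $\|q\|_\infty=1$. Hence line 2 always achieves $|H_q|\ge\varepsilon_0|H|$, where $\varepsilon_0=N^{-\kappa}L^{-C_1}$ for a constant $C_1$.

We have $\log|G|\le d\log(1+4d/\eta)\le L^5$. Every round that finds no new pattern multiplies $|H|$ by at most $1-\varepsilon_0$ and leaves $H$ nonempty. There are therefore at most $L^5/\varepsilon_0$ such rounds. The total number of cues is at most $T=N+\lceil L^5/\varepsilon_0\rceil$.

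Finally, use fresh noise in each probe, take $\delta=1/(NT)$ in Lemma 11, and stop after $T$ cues. Some probe fails with probability at most $1/N$. The event in (T3) also fails with probability at most $1/N$, since $d\eta^2\ge L^2$. ∎

### B.5 Proof of Proposition 8

For $0<r\le M$, consider the function $a\mapsto(M^2-a^2)/(r-a)^2$ on $a<r$. It is increasing, since its derivative is $2(M^2-ar)/(r-a)^3$. At $a=r-\Delta/r$ it equals the fraction in (5) with $t=r^2$.

**Upper bound.** Fix $i$ and put $r=\|x_i\|$, which is positive because $\Delta_i>0$. Let $v=x_i/r$. For $j\ne i$, write $x_j=a_jv+w_j$ with $w_j\perp v$.

Admissibility gives $a_j\le r-\Delta/r$ and $\|w_j\|^2\le M^2-a_j^2$. By the observation above,

$$\|w_j\|\le\sqrt{\kappa_{\rm na}}\,(r-a_j).$$

Let $t_0=\sqrt{2\kappa_{\rm na}L}$. Since $\bar\Phi(\sqrt{2L})\le1/(2N)$, with probability at least $1/2$ we have $g^\top w_j\le\sqrt{2L}\,\|w_j\|$ for all $j\ne i$. Independently, $g^\top v\ge t_0+1/t_0$ with probability at least a constant times $N^{-\kappa_{\rm na}}L^{-1/2}$. When both events hold,

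$$g^\top(x_i-x_j)\ge\frac{r-a_j}{t_0}\ge\frac{\Delta}{Mt_0}\qquad\text{for all }j\ne i.$$

By (2), the cue $\frac{mMt_0}{\beta\Delta}\,g$ then returns $x_i$. A union bound over $i$ shows that $O(N^{\kappa_{\rm na}}L^{3/2})$ independent cues suffice.

**Lower bound.** The maximizer $t$ in (5) is the point of $[M_0^2,M^2]$ nearest to $\Delta+M^2/2$, so $t>\Delta$. Put

$$r=\sqrt t,\qquad a=r-\Delta/r\in(0,r),\qquad b=\sqrt{M^2-a^2}.$$

Then $b=\sqrt{\kappa_{\rm na}}\,(r-a)$. Take the vectors of Lemma 9 with $k=1$ and $d=\lceil L^4\rceil$. Padding with zeros, set

$$x_j=(a,bz_j)\quad(j<N),\qquad x_N=(r,0).$$

All norms lie in $[M_0,M]$. For distinct $j,l<N$,

$$x_N^\top(x_N-x_j)=\Delta,\qquad x_j^\top(x_j-x_N)=M^2-ar\ge\Delta,\qquad x_j^\top(x_j-x_l)\ge b^2(1-\zeta).$$

Since $b^2>M^2-ar\ge\Delta$ and $\zeta\to0$, the memory is admissible for large $N$.

Now apply a uniformly random orthogonal map to the memory. In the original coordinates, a fixed nonzero cue then has the direction of a standard Gaussian vector. Write $g_0$ for the first coordinate of that vector and $g'$ for the next $d$.

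By Lemma 9(b), the cue can return $x_N$ only if $(r-a)g_0>bs\|g'\|$. This has probability at most

$$\mathbb E\,e^{-\kappa_{\rm na}s^2\|g'\|^2/2}=(1+\kappa_{\rm na}s^2)^{-d/2}\le N^{-\kappa_{\rm na}}L^{O(1)}.$$

The last step uses Lemma 9(c) and $ds^4\le d\zeta^4=o(1)$. The zero cue returns no pattern. A union bound over the cues completes the proof. ∎
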